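# Performance Metric Elicitation from Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

If a group compares classifiers by majority vote, does it have a performance metric, and how many comparisons reveal it? We answer both questions for binary classification when every member has a monotone linear-fractional metric. The majority never cycles. Barring even splits, it follows a metric, and the metrics that arise are exactly those in which any two level sets belong to a common linear-fractional metric. One person's metric can be elicited with $O(\log\frac1\epsilon)$ comparisons. For a committee of any odd size $k\ge3$, predicting all but an $\epsilon$ fraction of its verdicts takes $\Theta(\min\{\sqrt{k/\epsilon},1/\epsilon\})$ comparisons, and recovering its trade-offs uniformly takes $\Theta(1/\epsilon)$. One deterministic algorithm attains both rates without knowing $k$, and it tolerates feedback noise.

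## 1 Introduction

A classifier is often chosen by a group, such as a clinical board or the users of a service. Hiranandani, Boodaghians, Mehta and Koyejo [1] introduced *metric elicitation*, in which a performance metric is recovered from an oracle that compares classifiers. They note that in A/B testing the oracle is an entire population. Their analysis, however, assumes that the oracle holds one linear or linear-fractional metric.

**Majority Oracles:** We make that assumption about each user instead, and let the oracle report the winner of a vote. It is then unclear that there is anything to elicit, since majorities can prefer A to B, B to C, and C to A. We show that this cannot happen here. However, the group's metric need not be linear-fractional, and it is exponentially harder to elicit than the metric of any member.

**Example:** Three doctors compare tests for a disease of prevalence 1%. One cares about accuracy, one about precision, and one about negative predictive value. Their majority ranks the tests above 99% accuracy by accuracy, and likewise those below 1%. It ranks all the remaining better-than-chance tests by *precision*. The procedure of [1] reconstructs a metric from its level lines at the best and the worst classifier. Here both lines are those of plain accuracy.

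We make the following contributions.

- We characterize the metrics that a population can express by majority vote (Theorem 1).
- We determine the query complexity of eliciting them, up to constants, for every odd committee size $k\ge3$ and every $L^p$ error. The lower bound holds for randomized adaptive algorithms (Theorems 2 and 3).
- We show that unknown, unequal voting weights cost at most a logarithmic factor (Theorem 4).
- We show that finding the group's favorite classifier takes logarithmically many queries. So does eliciting a fixed-size committee's metric when vote counts are disclosed (Propositions 2 and 3).

All proofs are in the appendix.

## 2 Background

Let $\zeta=\mathbb P(Y=1)\in(0,1)$. We write a confusion matrix as $C=(x,y)$, where $x=TP/\zeta$ and $y=TN/(1-\zeta)$, and put $d=x-y$. The weighted accuracy with weight $s\in[0,1]$ is
$$A_s(C)=sx+(1-s)y=y+sd.$$

The set $\mathcal C$ of confusion matrices of possibly randomized classifiers is compact, convex, and symmetric about $(\frac12,\frac12)$ [1, Proposition 2]. We assume that it is known and has nonempty interior. Metrics and queries live on the open square $S=(0,1)^2$. Under Assumption 1 of [1], this excludes only the two constant classifiers.

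### 2.1 Types of Performance Metrics

Comparisons cannot distinguish a metric from a strictly increasing function of it. We therefore normalize metrics so that $\phi(t,t)=t$.

**Definition 1.** Linear-Fractional Performance Metric (LFPM): for $(a,b)\in[0,1]^2$,
$$\phi_{a,b}(C)=\frac{A_a(C)}{A_a(C)+1-A_b(C)}=\frac{y+ad}{1-(b-a)d}.$$
Its *trade-off line* is $\ell(t)=a+(b-a)t$. We call an affine function *admissible* if it has this form, that is, if it maps $[0,1]$ into $[0,1]$.

Up to normalization, these are the nonconstant metrics allowed by Assumption 2 of [1]. Indeed, those metrics have the form $P/(P+Q)$, where
$$P=p_{11}TP+p_{00}TN,\qquad Q=(p_{11}-q_{11})FN+(p_{00}-q_{00})FP$$
have nonnegative coefficients. Thus $P$ and $Q$ are positive multiples of some $A_a$ and $1-A_b$.

Weighted accuracies have $a=b$, and $F_\beta$ measures have $a=1$. Accuracy, precision and negative predictive value have the trade-off lines $\zeta$, $1-t$ and $t$.

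The value $t=\phi_{a,b}(C)$ solves $A_{\ell(t)}(C)=t$. So an LFPM is a weighted accuracy whose weight moves linearly with the level of performance. Our second family lets the weight move along a curve.

**Definition 2.** Sliding-Weight Metric: let $\mathcal W$ be the set of continuous $w:[0,1]\to[0,1]$ all of whose secant lines are admissible. For a *trade-off curve* $w\in\mathcal W$, let $\phi_w(C)$ be the solution $t$ of $A_{w(t)}(C)=t$.

Every $w\in\mathcal W$ is 1-Lipschitz. Hence $g_C(t)=t-A_{w(t)}(C)$ has difference quotients in $[1-|d|,2]$. Since $g_C(0)<0<g_C(1)$, the solution exists and is unique, and
$$\operatorname{sign}(\phi_w(C)-t)=\operatorname{sign}(A_{w(t)}(C)-t).\tag{1}$$
In particular, $\phi_w$ is continuous, has straight level sets, and strictly increases when both coordinates do.

Evaluating a secant at $0$ and $1$ shows that a continuous $w:[0,1]\to[0,1]$ lies in $\mathcal W$ if and only if, on $(0,1)$,
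$$\frac{w(t)}t,\ \frac{1-w(t)}t\ \text{ are nonincreasing},\qquad \frac{w(t)}{1-t},\ \frac{1-w(t)}{1-t}\ \text{ are nondecreasing}.\tag{2}$$
Consequently, a continuous function glued from finitely many pieces of members of $\mathcal W$ is in $\mathcal W$.

### 2.2 Problem Setup

A *population* is a Borel probability measure $\mu$ on the parameter square $[0,1]^2$. A *committee* of odd size $k$ is a population of $k$ equally weighted users, with repetitions allowed.

**Definition 3.** Majority Oracle:
$$\Omega_\mu(C,C')=\mathbf 1\big[\mu\{(a,b):\phi_{a,b}(C)>\phi_{a,b}(C')\}>\tfrac12\big].$$

Fix a compact convex set $\mathcal K$ in the interior of $\mathcal C$ that contains a square $[\frac12-2\rho,\frac12+2\rho]^2$, where $0<\rho<\frac14$. Let $|\mathcal K|$ be its area, and put
$$D=\max_{\mathcal K}|d|<1,\qquad \lambda=\operatorname{dist}(\mathcal K,\partial\mathcal C),\qquad J=[\tfrac12-\rho,\tfrac12+\rho].$$

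**Definition 4.** Majority Metric Elicitation: query $\Omega_\mu$ adaptively on feasible pairs, and output a predictor $\hat\Omega$ with small *disagreement*
$$\mathrm{dis}=\mathbb P[\hat\Omega(C,C')\ne\Omega_\mu(C,C')],$$
where $C,C'$ are independent and uniform on $\mathcal K$.

Agreement on random pairs is also how elicited metrics were evaluated in the user study [5].

## 3 Majority Metrics

Call a pair $C\neq C'$ *contested* if neither point is strictly larger in both coordinates. All sliding-weight metrics agree on the other pairs. A contested pair has $d\ne d'$, and there is a unique $(t,s)\in(0,1)\times[0,1]$ with $A_s(C)=A_s(C')=t$. We call $(t,s)$ its *coordinates*.

**Lemma 1.** *Let $C,C'$ be contested, with coordinates $(t,s)$ and $d>d'$. For every $w\in\mathcal W$, the difference $\phi_w(C)-\phi_w(C')$ has the sign of $w(t)-s$. Its absolute value is at least $\frac14(d-d')|w(t)-s|$.*

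So a comparison asks every user the same threshold question about her weight at one level $t$. Let $w^-(t)\le w^+(t)$ be the lower and upper medians of $\ell(t)$ under $\mu$. Call $\mu$ *decisive* if $w^-=w^+$, and then write $w_\mu$ for this curve. Every committee is decisive.

**Theorem 1.**

1. *For every population, $w^\pm\in\mathcal W$, and $\Omega_\mu(C,C')=1$ exactly when both $\phi_{w^-}$ and $\phi_{w^+}$ strictly prefer $C$. Hence the majority relation is transitive, and a decisive population is an oracle with metric $\phi_{w_\mu}$.*
2. *Every $w\in\mathcal W$ equals $w_\mu$ for some decisive population.*
3. *Let $\phi$ be continuous on $S$ and strictly increase when both coordinates do. Then $\phi$ orders $S$ as some decisive population does if and only if any two of its level sets are level sets of a single LFPM.*

Part 3 explains the example in the introduction. Two level lines of a majority metric always fit an LFPM, so they can never reveal that the oracle is a group. For the three doctors, with $\zeta<\frac12$,
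$$w_\mu(t)=\operatorname{median}(\zeta,\,1-t,\,t)=\max\{\zeta,\min(t,1-t)\}.$$
This is the constant curve of accuracy with a tent on $[\zeta,1-\zeta]$. The best and worst levels attainable in $\mathcal C$ lie outside the interior of the tent, because the constant classifiers have accuracies $\zeta$ and $1-\zeta$.

Transitivity fails as soon as one user has a curved metric, such as the G-mean $\sqrt{xy}$.

**Proposition 1.** *Let $\psi$ be strictly increasing in each coordinate. Suppose that one of its level sets contains three non-collinear interior points of $\mathcal C$. Then $\psi$ and two suitable weighted accuracies have a majority cycle on feasible classifiers.*

The size of a committee limits how much its curve can bend. For piecewise linear $w$, let $V(w)$ be the sum of the absolute changes of slope.

**Lemma 2.** *A committee of size $k$ has $V(w_\mu)\le2k$.*

## 4 Algorithms

From now on $\mu$ is decisive and $w=w_\mu$. By Lemma 1, elicitation amounts to learning $w$ from questions of the form "is $w(t)>s$?". Such a question can be posed only if the line $A_s=t$ crosses $\mathcal C$. We first remove this restriction.

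Let $[t_-,t_+]=\phi_w(\mathcal K)$ be the unknown range of attainable levels, and let $[\alpha_-(s),\alpha_+(s)]=A_s(\mathcal K)$. Write $\Pi_I$ for projection onto an interval $I$. Define the *clipped curve*
$$f(t)=w\big(\Pi_{[t_-,t_+]}t\big),\qquad t\in\mathbb R.$$
Its restriction to $[0,1]$ lies in $\mathcal W$, by gluing.

**Lemma 3.** *For $s\in[0,1]$ and $t^*=\Pi_{[\alpha_-(s),\alpha_+(s)]}t$,*
$$|w(t^*)-f(t)|\le D\,|f(t)-s|.$$
*In particular, $w(t^*)-s$ and $f(t)-s$ have the same sign.*

Given $(t,s)$, choose $P\in\mathcal K$ with $A_s(P)=t^*$ and ask the feasible query
$$Q(t,s)=\Omega_\mu\big(P+\tfrac\lambda2(1-s,-s),\ P-\tfrac\lambda2(1-s,-s)\big).\tag{3}$$
This pair has coordinates $(t^*,s)$ and $d-d'=\lambda$. By Lemmas 1 and 3, $Q(t,s)=\mathbf 1[f(t)>s]$. For $s\notin[0,1]$, the answer is known without a query.

Bisecting separately at each of $N$ grid points would waste a factor $\log N$. Algorithm 1 instead extrapolates from the last two estimates. It keeps a search radius that grows where the curve bends and shrinks elsewhere.

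> **Algorithm 1: Trade-off Tracking**
>
> **Input:** $N\ge2$. Put $h=1/N$ and $t_i=ih$.
>
> 1. Bisect $[0,1]$ using $Q(0,\cdot)$ until the interval has length at most $h^2/8$. Let $z_{-1}=z_0$ be its midpoint, and put $r_{-1}=r_0=h^2$.
> 2. For $i=1,\dots,N$:
>    - Set $\pi_i=2z_{i-1}-z_{i-2}$ and $r=\max\{r_{i-1}/2,h^2\}$.
>    - Until $Q(t_i,\pi_i-r)=1$ and $Q(t_i,\pi_i+r)=0$, double $r$.
>    - Set $r_i=r$. Bisect $[\pi_i-r_i,\pi_i+r_i]$ four times, and let $z_i$ be the final midpoint.
> 3. Find $v_0,\dots,v_N$ and the least $\gamma'\ge0$ such that $|v_i-z_i|\le r_i/16+\gamma'$ for all $i$, and consecutive points $(t_i,v_i)$ lie on admissible lines. This is a linear program.
>
> **Output:** the piecewise linear interpolant $\hat w\in\mathcal W$ of the points $(t_i,v_i)$.

## 5 Metric Elicitation

### 5.1 Eliciting the Winner

A maximizer of $\phi_w$ on $\mathcal K$ loses no vote against any point of $\mathcal K$. Approximating it is as cheap as for the single oracle of [1].

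**Proposition 2.** *With $\lceil\log_2\frac1\epsilon\rceil$ queries one can find $\hat C\in\mathcal K$ such that $\phi_w(\hat C)\ge t_+-2\epsilon/(1-D)$.*

### 5.2 Eliciting the Metric

Choosing among other candidates later, for instance among cheaper models, requires the whole metric. We run Algorithm 1 and predict with $\phi_{\hat w}$. Besides disagreement, we measure the error in the trade-offs over the attainable levels:
$$\mathrm{err}_p=\|\hat w-w\|_{L^p[t_-,t_+]},\qquad 1\le p\le\infty.$$
For linear metrics, $\mathrm{err}_\infty$ is equivalent to the weight error used in [1].

**Lemma 4.** *For $\hat w\in\mathcal W$, the predictor given by $\phi_{\hat w}$ has*
$$\mathrm{dis}\le\frac{8}{3|\mathcal K|^2}\|\hat w-f\|_{L^1[0,1]}.$$

### 5.3 Eliciting from Vote Counts

**Proposition 3.** *Suppose that a committee of known size $k$ reports the number of votes for the first classifier in each query. Then $O(k\log\frac{k}{\rho\epsilon})$ queries recover its $k$ trade-off lines up to relabeling, and hence $w$, to uniform error $\epsilon$.*

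For $k=1$ this is the usual logarithmic rate. For fixed $k\geq3$, the lower bound below shows that withholding the count has an exponential cost.

## 6 Guarantees

We apply the noise model of [1] to each user.

**Definition 5.** Feedback Noise ($\epsilon_\Omega\ge0$): a user may vote either way when $|\phi_{a,b}(C)-\phi_{a,b}(C')|<\epsilon_\Omega$. Errors are still measured against the noiseless oracle.

**Theorem 2.** *Let $\gamma=4\epsilon_\Omega/(\lambda(1-D))$. Algorithm 1 makes at most $8N+O(\log N)$ queries. For a committee of size $k$ and all $p\in[1,\infty]$,*
$$\mathrm{err}_p\le\|\hat w-f\|_{L^p[0,1]}\le\frac3N\min\Big\{1,\frac{k+1}N\Big\}^{1/p}+5\gamma.$$
*For any decisive population, the same bound holds with the minimum replaced by $1$.*

**Theorem 3.** *There is $c=c(\rho)>0$ with the following property. Fix an odd $k\ge3$, an integer $n\ge1$, and $p\in[1,\infty]$. Every randomized adaptive algorithm making at most $n$ noiseless queries has*
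$$\sup_\mu\mathbb E\,\mathrm{err}_p\ge\frac cn\min\Big\{1,\frac kn\Big\}^{1/p},\qquad \sup_\mu\mathbb E\,\mathrm{dis}\ge\frac cn\min\Big\{1,\frac kn\Big\},$$
*where the suprema are over committees of size $k$. This holds even if the algorithm knows $k$, may query infeasible pairs in $S$, and outputs an arbitrary measurable curve or predictor.*

Together with Lemma 4, these theorems give our main result.

**Corollary 1.** *For odd $k\ge3$, no noise, and sufficiently small $\epsilon$, the number of queries needed for worst-case expected error $\epsilon$ is as follows. The constants depend only on $\mathcal K$.*

| Error | Queries |
|---|---|
| $\mathrm{dis}$ | $\Theta(\min\{\sqrt{k/\epsilon},\ 1/\epsilon\})$ |
| $\mathrm{err}_p$, $p<\infty$ | $\Theta(\min\{(k/\epsilon^p)^{1/(p+1)},\ 1/\epsilon\})$ |
| $\mathrm{err}_\infty$ | $\Theta(1/\epsilon)$ |

*For arbitrary decisive populations, every entry is $\Theta(1/\epsilon)$.*

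The first row also holds for random pairs drawn from all of $\mathcal C$. For the upper bound, let $\mathcal K$ miss at most an $\epsilon/4$ fraction of $\mathcal C$. For the lower bound, fix any $\mathcal K$.

The proof of Lemma 2 uses equal votes. A different argument handles $k$ types of user in unknown proportions.

**Theorem 4.** *Suppose that $\mu$ is decisive and has at most $k$ atoms carrying all its mass, with $k$ known. For $n\ge2$, a deterministic algorithm making at most $n$ noiseless queries finds $\hat w\in\mathcal W$ with*
$$\|\hat w-f\|_{L^p[0,1]}=O\Big(\frac1n\min\Big\{1,\frac{k\log n}n\Big\}^{1/p}\Big)\quad\text{for all }p\in[1,\infty].$$

We do not claim that this last algorithm is computationally efficient.

## 7 Related Work

Metric elicitation has been extended to multiclass, fair and quadratic metrics [2, 3, 4], and tested on individual users [5]. These works posit one metric from a parametric family. To our knowledge, neither the metrics produced by majority vote nor their query complexity had been determined.

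The coordinates we use for a single user are known. Flach [6] studied the rotating level lines of these metrics, and Piérard et al. [7] arranged the metrics in a square. In decision theory, LFPMs correspond to weighted utility, and straight level sets to betweenness. Lin [8] observed that the slope of an indifference line is affine in the level. He used this to identify a distribution of three-prize weighted utilities from exact choice shares. Ge et al. [9] learn populations of linear preferences from individual responses. Our oracle reveals only the winner.

Transitivity under a domain restriction goes back to Black and Sen, and the transitivity in Theorem 1 is an instance of Sen's value restriction [10]. For users on a segment of the parameter square, Grandmont's intermediate preferences [11] give a representative member. Puppe and Slinko [12] study majority-closed domains in general, whereas Theorem 1 identifies the majorities of this particular domain. Gordienko et al. [13] apply domain restrictions to benchmarks with several metrics.

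Several of our tools are borrowed. Lemma 2 is an analytic relative of Lovász's lemma on halving lines [14]. The radius rule in Algorithm 1 resembles adaptive delta modulation [15]. Hidden bumps are a standard lower-bound device [16], and our task is to realize many of them with two voters each. Proposition 3 is a quantitative recovery of a finite set from projections, as in [17]. Theorem 4 combines Sauer's lemma [18] and a random net with a search in the spirit of Fredman [19].

## 8 Conclusion

A decisive population of users with monotone linear-fractional metrics is a legitimate oracle for binary metric elicitation. Its favorite classifier is cheap to find, but its metric takes polynomially many comparisons to elicit, already with three members. We have determined the rates for committees and for arbitrary decisive populations. Whether the logarithm in Theorem 4 is necessary remains open.

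## Appendix: Proofs

### Proof of Lemma 1

Let $\tau=\phi_w(C')$. Then $\tau=A_{w(\tau)}(C')$, so
$$A_{w(\tau)}(C)-\tau=(w(\tau)-s)(d-d'),\qquad \tau-t=(w(\tau)-s)d'.$$
By (1) and the first identity, $\phi_w(C)-\tau$ has the sign of $w(\tau)-s$. Since $g_C$ is 2-Lipschitz, its absolute value is at least $\frac12|w(\tau)-s|(d-d')$.

The second identity gives $|w(t)-w(\tau)|\le|d'|\,|w(\tau)-s|$. As $|d'|<1$, the numbers $w(t)-s$ and $w(\tau)-s$ have the same sign, and $|w(t)-s|\le2|w(\tau)-s|$. ∎

### Proof of Theorem 1

*Part 1.* Lower and upper medians preserve pointwise inequalities between random variables and commute with increasing affine maps. They are exchanged by $Z\mapsto1-Z$. Every admissible line is 1-Lipschitz and satisfies (2), so the same is true of $w^\pm$. Thus $w^\pm\in\mathcal W$.

Uncontested pairs are decided unanimously. Take a contested pair with coordinates $(t,s)$. If $d>d'$, Lemma 1 shows that $C$ wins exactly when $\mu(\ell(t)>s)>\frac12$. This is equivalent to $w^-(t)>s$, that is, to both medians exceeding $s$. If $d<d'$, then $C$ wins exactly when both medians are below $s$. Applying Lemma 1 to $w^\pm$ finishes the proof.

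*Part 2.* For $\tau\in(0,1)$, let $\ell_\tau^+$ and $\ell_\tau^-$ be the admissible lines through $(\tau,w(\tau))$ of largest and smallest slope. Their slopes are
$$\min\Big\{\frac{w(\tau)}\tau,\frac{1-w(\tau)}{1-\tau}\Big\}\quad\text{and}\quad-\min\Big\{\frac{1-w(\tau)}\tau,\frac{w(\tau)}{1-\tau}\Big\},$$
which are continuous in $\tau$. Let $\mu$ be the law of $\ell_\tau^\pm$, with $\tau$ uniform and an independent fair sign.

Fix $t$. The secant of $w$ at $\tau$ and $t$ is admissible, so $w(t)$ lies between $\ell^-_\tau(t)$ and $\ell^+_\tau(t)$. If $s<w(t)$, then for every $\tau$ at least one of these two values exceeds $s$. Both do when $2|\tau-t|<w(t)-s$, which has positive probability. Hence $\mu(\ell(t)>s)>\frac12$ for all $s<w(t)$, and $w^-(t)\ge w(t)$. Symmetrically, $w^+(t)\le w(t)$.

*Part 3.* The level set of $\phi_w$ at $t$ is $\{A_{w(t)}=t\}\cap S$. Its level sets at $t$ and $t'$ therefore belong to the LFPM whose trade-off line is the corresponding secant of $w$.

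Conversely, suppose that $\phi$ has the stated property. By continuity it is nondecreasing in each coordinate, so each of its values is attained on the diagonal, exactly once. Normalize it so that $\phi(t,t)=t$. Its level set at $t$ is an LFPM level set through $(t,t)$. It therefore equals $\{A_{w(t)}=t\}\cap S$ for a unique $w(t)\in[0,1]$.

The hypothesis says that all secants of $w$ on $(0,1)$ are admissible. So $w$ is 1-Lipschitz and extends to a member of $\mathcal W$, and $\phi=\phi_w$. Now apply Part 2. ∎

### Proof of Proposition 1

Label the three points so that $x_1<x_2<x_3$ and $y_1>y_2>y_3$. As $s$ moves from $0$ to $1$, their ranking by $A_s$ changes from $123$ to $321$, and each pair swaps once. No two swaps are simultaneous, since the points are not collinear. After two swaps the ranking is $231$ or $312$.

Choose one weighted accuracy with this ranking and one with ranking $123$. By moving one point slightly along $(1,1)$ and another slightly along $(-1,-1)$, we can make $\psi$ induce any desired ranking. Small moves preserve feasibility and the two chosen rankings. We thus obtain the rankings $123$, $231$ and $312$, whose majority is cyclic. ∎

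### Proof of Lemma 2

Let $F_j(t)$ be the sum of the $j$ largest values among $\ell_1(t),\dots,\ell_k(t)$. It is a maximum of affine functions with slopes in $[-j,j]$. Hence it is convex and $V(F_j)\le2j$. For $j=(k+1)/2$ we have $w_\mu=F_j-F_{j-1}$, so $V(w_\mu)\le2j+2(j-1)=2k$. ∎

### Proof of Lemma 3

Fix $t$, and put $T(s)=\Pi_{[\alpha_-(s),\alpha_+(s)]}t$. The functions $\alpha_\pm$ are $D$-Lipschitz, and so is $T$. We claim that
$$T(f(t))=\Pi_{[t_-,t_+]}t.$$

If $t\in[t_-,t_+]$, apply (1) at a minimizer and a maximizer of $\phi_w$ on $\mathcal K$. This gives $\alpha_-(w(t))\le t\le\alpha_+(w(t))$, so both sides equal $t$.

If $t>t_+$, then $f(t)=w(t_+)$, and (1) gives $\alpha_+(w(t_+))=t_+$. So both sides equal $t_+$. The case $t<t_-$ is symmetric.

It follows that $w(T(f(t)))=f(t)$. Since $w$ is 1-Lipschitz,
$$|w(T(s))-f(t)|\le|T(s)-T(f(t))|\le D|s-f(t)|.\qquad∎$$

### Proof of Proposition 2

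Bisection with $Q(1,\cdot)$ finds $\hat s$ within $\epsilon$ of $s^*=f(1)=w(t_+)$. Let $\hat C$ maximize $A_{\hat s}$ on $\mathcal K$. Then
$$A_{s^*}(\hat C)\ge\alpha_+(s^*)-2\epsilon=t_+-2\epsilon.$$
Thus $g_{\hat C}(t_+)\le2\epsilon$. The function $g_{\hat C}$ vanishes at $\phi_w(\hat C)$ and has difference quotients at least $1-D$, which gives the claim. ∎

### Proof of Lemma 4

Parametrize contested pairs by $(t,s,d,d')$, with $y=t-sd$ and $y'=t-sd'$. The Jacobian is $|d-d'|$. Let $L(t,s)\le2$ be the length of the interval of values of $d$ on $\mathcal K\cap\{A_s=t\}$. Integrating out $d$ and $d'$ shows that the coordinates of a random pair, on the event that it is contested, have density
$$\frac{L(t,s)^3}{3|\mathcal K|^2}.\tag{4}$$

For a pair in $\mathcal K$ we have $t^*=t$, so $w(t)-s$ has the sign of $f(t)-s$ by Lemma 3. By Lemma 1, a wrong prediction requires $s$ to lie between $f(t)$ and $\hat w(t)$. Integrate (4) over this region. ∎

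### Proof of Proposition 3

For $t\in J$, query (3) returns the number of members with $\ell_i(t)>s$. Bisection therefore finds all $k$ order statistics of the $\ell_i(t)$ to error $\delta$, using $k\lceil\log_2\frac1\delta\rceil$ queries.

Do this at both endpoints of $J$. Form the $k^2$ *candidate* lines that join a measured value at one endpoint to a measured value at the other. Each true line $\ell_i$ is within $\delta$ of some candidate $G_i$ on $J$, and hence within $\delta/(2\rho)$ of it on $[0,1]$.

The candidates have fewer than $k^4/2$ crossing points. Choose $\tau\in J$ at distance at least $\rho/k^4$ from all their abscissas. Any difference $e$ of two candidates then satisfies
$$\|e\|_{L^\infty[0,1]}\le(1+k^4/\rho)\,|e(\tau)|.$$

Measure the order statistics at $\tau$, and for each select a candidate within $2\delta$ of it at $\tau$. For the statistic belonging to $\ell_i$, the candidate $G_i$ qualifies. So the selected candidate differs from $G_i$ by at most $4\delta$ at $\tau$. Its uniform distance from $\ell_i$ is therefore at most
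$$4\delta(1+k^4/\rho)+\delta/(2\rho)\le6\delta k^4/\rho.$$
Take $\delta=\epsilon\rho/(6k^4)$. Taking the median does not increase the uniform error. ∎

### Proof of Theorem 2

*Noise.* Suppose that $s\in[0,1]$ and $f(t)>s+\gamma$. Lemma 3 gives $w(t^*)>s+4\epsilon_\Omega/\lambda$. So more than half of the users have $\ell(t^*)>s+4\epsilon_\Omega/\lambda$. By Lemma 1, they all vote correctly on (3). The case $f(t)<s-\gamma$ is symmetric. Thus $Q(t,s)$ is correct whenever $|f(t)-s|>\gamma$.

This is the only property of $Q$ that we use. It always holds with $\gamma=1$, because answers for $s\notin[0,1]$ are exact. So we may assume $\gamma\le1$.

Write $f_i=f(t_i)$, and note that $f_{-1}=f_0$. The doubling stops at the latest when $r>|\pi_i-f_i|+\gamma$. Every bisection interval, enlarged by $\gamma$, contains $f_i$. Hence
$$|z_i-f_i|\le r_i/16+\gamma.\tag{5}$$

*Radii.* Put $\Delta_i=|f_i-2f_{i-1}+f_{i-2}|$. By (5),
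$$|\pi_i-f_i|\le\Delta_i+(2r_{i-1}+r_{i-2})/16+3\gamma.$$
Either $r_i=\max\{r_{i-1}/2,h^2\}$, or the test failed at radius $r_i/2$, in which case $r_i\le2|\pi_i-f_i|+2\gamma$. In both cases,
$$r_i\le h^2+2\Delta_i+8\gamma+\tfrac12r_{i-1}+\tfrac18r_{i-2}.$$

For sequences, write $\|u\|_p=(h\sum_{i=1}^N|u_i|^p)^{1/p}$, with the maximum for $p=\infty$. The sequence $e_i=r_i-h^2$ is nonnegative and has $e_{-1}=e_0=0$. Minkowski's inequality gives
$$\|e\|_p\le\tfrac58h^2+2\|\Delta\|_p+8\gamma+\tfrac58\|e\|_p.$$
Therefore
$$\|r\|_p\le\tfrac83\big(h^2+2\|\Delta\|_p+8\gamma\big).\tag{6}$$

*Query count.* Since $\Delta_i\le2h$, the case $p=\infty$ of (6) gives $r_N<35$. If step $i$ makes $b_i$ doublings, then $\log_2r_i\ge\log_2r_{i-1}-1+b_i$. Summing,
$$\sum_i b_i\le N+\log_2(35N^2).$$
Step $i$ uses at most $2(b_i+1)+4$ queries, and initialization uses $O(\log N)$. The total is at most $8N+O(\log N)$.

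*Error.* Let $\kappa=\min\{1,(k+1)h\}^{1/p}$ for a committee, and $\kappa=1$ for a general population. Let $\bar f$ be the piecewise linear interpolant of the $f_i$. The Lipschitz bound gives $\|\Delta\|_\infty\le2h$ and $\|f-\bar f\|_{L^\infty}\le h/2$.

For a committee, clipping adds at most two slope changes, each of size at most $1$. So $V(f)\le2k+2$ by Lemma 2. A slope change of size $c$ at $\tau$ contributes at most $c(h-|\tau-t_{i-1}|)_+$ to $\Delta_i$, hence at most $ch$ to $\sum_i\Delta_i$. It contributes at most $ch/4$ to $|f-\bar f|$, and only on its own grid cell. Thus
$$\|\Delta\|_1\le2(k+1)h^2,\qquad \|f-\bar f\|_{L^1}\le\tfrac12(k+1)h^2.$$
Interpolating between $p=1$ and $p=\infty$ gives
$$\|\Delta\|_p\le2h\kappa,\qquad\|f-\bar f\|_{L^p}\le\tfrac12h\kappa.$$
For general populations, these two bounds follow from the Lipschitz bounds alone.

By (5), the choice $v_i=f_i$, $\gamma'=\gamma$ is feasible in the linear program. Hence its solution has $|v_i-f_i|\le r_i/8+2\gamma$. Convexity of $|\cdot|^p$ on each cell, together with $r_0\le r_N$, gives $\|\hat w-\bar f\|_{L^p}\le\|r\|_p/8+2\gamma$. By (6) and $h\le\kappa$,
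$$\|\hat w-f\|_{L^p}\le\tfrac13(h^2+4h\kappa+8\gamma)+2\gamma+\tfrac12h\kappa\le3h\kappa+5\gamma.\qquad∎$$

### Proof of Theorem 3

*The committees.* Divide $J$ into $M=2n$ cells with centers $c_j$ and half-width $u=\rho/M$. Put $m=\min\{(k-1)/2,M\}$. Choose a uniformly random set $R$ of $m$ cells, and independent fair signs $\sigma_j$. The committee consists of:

- one member with $\ell\equiv\frac12$;
- for each $j\in R$, two members with lines $\frac12+\frac{\sigma_j}2\big(u\pm(t-c_j)\big)$;
- $(k-1)/2-m$ further pairs, each with lines $\ell\equiv0$ and $\ell\equiv1$.

All these lines are admissible, since $u+|t-c_j|\le\frac12+\rho<1$. Let $T_j(t)=\frac12(u-|t-c_j|)_+$. We claim that
$$w=\tfrac12+\sum_{j\in R}\sigma_jT_j.\tag{7}$$

Outside the chosen cells, every pair has one value on each side of $\frac12$, with equality allowed. So the median is $\frac12$.

Now let $t$ lie in a chosen cell $j$. For $i\ne j$ we have $|t-c_i|-u\ge u-|t-c_j|$. So every other pair has one value at least $\frac12+T_j(t)$ and one at most $\frac12-T_j(t)$. The median of the remaining three members is $\frac12+\sigma_jT_j(t)$, and adding the other pairs does not change it. This proves (7).

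*What the queries reveal.* By Lemma 1, the answer to a contested query with coordinates $(t,s)$ depends only on $w(t)$. Give the algorithm more information by *opening* the cell containing $t$: reveal whether it is in $R$ and, if so, its sign. Queries that are uncontested or have $t\notin J$ reveal nothing. By opening extra cells at the end, we may assume that exactly $n$ cells are opened.

Given any history, the unopened cells are exchangeable. So each newly opened cell lies in $R$ with unconditional probability $m/M$. The expected number of chosen cells left unopened is therefore $m/2$.

Condition on the algorithm's randomness, on $R$, and on the revealed signs. The output is then fixed, while the signs of the unopened chosen cells remain independent and fair.

*Trade-off error.* Consider an unopened chosen cell $j$. By the triangle inequality, at least one of its two signs makes the $L^p$ error on that cell at least
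$$\|T_j\|_{L^p}\ge\tfrac14u^{1+1/p}.$$
Let $Z\le m$ count the chosen cells with at least this much error. Then $\mathbb EZ\ge m/4$. Since $J\subseteq[t_-,t_+]$ and $Z^{1/p}\ge Zm^{1/p-1}$,
$$\mathbb E\,\mathrm{err}_p\ge\frac u{16}(mu)^{1/p}.$$
For $p=\infty$, the same bound follows from $\mathbf 1[Z>0]\ge Z/m$. Finally, $u=\rho/(2n)$ and $mu\ge\frac\rho6\min\{1,k/n\}$.

*Disagreement.* For $t\in J$, $s\in[0,1]$ and $|d|\le\rho$, the point $(t+(1-s)d,\ t-sd)$ lies in $\mathcal K$. So the density (4) is at least $8\rho^3/3$ on $J\times[0,1]$.

The region $\{(t,s):|s-\frac12|<T_j(t)\}$ has area $u^2$. On it, the oracle's answer flips with $\sigma_j$. If $j$ is chosen and unopened, any prediction there is wrong with probability $\frac12$. These regions are disjoint, so
$$\mathbb E\,\mathrm{dis}\ge\frac m2\cdot\frac{u^2}2\cdot\frac{8\rho^3}3\ge\frac{\rho^5}{18n}\min\Big\{1,\frac kn\Big\}.$$

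Both bounds hold on average over the random committee, so each holds for some committee. ∎

### Proof of Theorem 4

If $n$ is bounded, any output suffices. If $k\log n\ge c_0n$, for a small absolute constant $c_0$, use the bound of Theorem 2 for general populations. Otherwise put $N=\lfloor n/10\rfloor$, $G=\{i/N^2:0\le i\le N^2\}$ and $M=|G|^2$.

Let $\mathcal R$ be the set of rounded curves $t\mapsto\lceil N^2f(t)\rceil$ on $G$, as $\mu$ ranges over the populations in the theorem. The query $Q(t,i/N^2)$ tells whether the true rounded value at $t$ exceeds $i$.

*Counting.* Halfspaces in $\mathbb R^q$ have VC dimension $q+1$. By Sauer's lemma, they cut out at most $(M+1)^{q+1}$ subsets of any $M$ points. Hence the bits $\mathbf 1[\ell_i(t)>s]$, for $i\le k$ and $(t,s)\in G^2$, have at most $(M+1)^{3k}$ joint patterns.

Fix such a pattern. If the atoms have masses $\mu_i$, then
$$\mathbf 1[w(t)>s]=\mathbf 1\Big[\sum_i\mu_i\,\mathbf 1[\ell_i(t)>s]>\tfrac12\Big].$$
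As the masses vary, these bits have at most $(M+1)^{k+1}$ patterns. They determine the rounding of $w$ on $G$.

To determine the rounding of $f$, it remains to specify the positions of $t_\pm$ among the grid points and the rounded values of $w(t_\pm)$. There are at most $(M+1)^3$ choices. Thus
$$\ln|\mathcal R|\le B:=(4k+4)\ln(M+1)=O(k\log n).$$

*A test set.* Draw $N$ independent uniform points of $G$, and put $\beta=3B/N$. The probability that some two members of $\mathcal R$ agree on the sample but differ on more than a $\beta$ fraction of $G$ is at most $e^{2B-\beta N}<1$. Fix a sample for which this does not happen. Add the points $i/N$, for $0\le i\le N$, to obtain a set $G_0$ of size at most $2N+1$.

*The search.* Maintain the members of $\mathcal R$ consistent with all answers so far. At a point $t\in G_0$, let $i$ be a median of their values. Two queries tell whether the true value is below, equal to, or above $i$. If it is equal, move to the next point. Otherwise at least half of the survivors are eliminated, and we repeat.

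This uses at most $2|G_0|+2\log_2|\mathcal R|$ queries, which is at most $n$ when $c_0$ is small. Output the clipped curve $\hat w$ of any population whose rounded curve survives.

*Error.* The function $\hat w-f$ is 2-Lipschitz and has absolute value at most $N^{-2}$ at each point $i/N$. Hence $|\hat w-f|\le2/N$ everywhere. Wherever the two roundings agree at the nearest point of $G$, we have $|\hat w-f|\le2N^{-2}$. The remaining set has measure at most $\beta|G|/N^2\le2\beta$. Therefore
$$\|\hat w-f\|_{L^p}\le\frac2{N^2}+\frac2N(2\beta)^{1/p}=O\Big(\frac1n\Big(\frac{k\log n}n\Big)^{1/p}\Big).\qquad∎$$
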